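# DISCRETENESS OF THE SPECTRUM FOR PLATES AND MEMBRANES WITH ONE-SIDED SUPPORTS ON DISJOINT ANALYTIC ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The buckling loads of a plate with one-sided supports are given by the eigenvalues of a variational inequality on a convex cone. For general cones such eigenvalues need not be isolated. We consider a uniform clamped plate under uniform compression on an arbitrary bounded plane domain, supported from either side along finitely many disjoint analytic arcs or points. It is proved that only finitely many buckling loads lie below any given bound, and that the corresponding modes touch the supports in a bounded number of intervals and points. Projected inverse iteration is shown to converge in the function space from every admissible starting function, with no nondegeneracy assumption. The results also hold for the vibration eigenvalue problem of the plate and, for arcs, that of the membrane. They follow from an exact reduction to a function of finitely many variables which is definable in an o-minimal structure.

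Subject Classifications: AMS: 49 J 40, 35 P 30, 74 G 60, 65 K 15, 03 C 64

## 1. Introduction

The subject of this paper is the set of eigenvalues $\lambda$ of the variational inequality

$$u\in K,\quad u\ne0,\qquad \lambda(u,v-u)\ge b(u,v-u)\quad\forall v\in K.\tag{1.1}$$

The underlying Hilbert space is $H=H_0^m(\Omega)$, where $\Omega\subset\mathbb R^2$ is a bounded domain. We treat the three classical cases

$$m=1,\qquad (u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv,\tag{1.2a}$$

$$m=2,\qquad (u,v)=\int_\Omega\Delta u\,\Delta v,\qquad b(u,v)=\int_\Omega uv,\tag{1.2b}$$

$$m=2,\qquad (u,v)=\int_\Omega\Delta u\,\Delta v,\qquad b(u,v)=\int_\Omega\nabla u\cdot\nabla v.\tag{1.2c}$$

The cone is

$$K=\{u\in H:\ u\ge0\text{ on }C,\ \ u\le0\text{ on }D\},\tag{1.3}$$

where $C,D\subset\Omega$ are unions of arcs and the inequalities are understood for the traces. In case (1.2c) the numbers $1/\lambda$ are the buckling loads of a clamped plate supported from below along $C$ and from above along $D$.

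Existence of eigenvalues and their relation to bifurcation have been studied since the work of Miersemann [16, 17], Do [6] and Kučera [13]; see also Quittner [20]. Mittelmann [18] gave a Newton-type method for discretized problems with cones of the form (1.3). His global convergence theorem assumes that the set of critical points is finite. This leads to the question of which finiteness properties the continuous problem has.

For finitely many point supports the answer is easy: every eigenvalue belongs to one of finitely many linear problems, one for each set of active constraints. A line support admits a continuum of active sets, and for general cones the eigenvalues can accumulate at a positive number (cf. [20, 25] and Remark 2.8). The closest published results known to us concern the thin obstacle problem on the sphere. There the eigenvalues belonging to integer frequencies are isolated [3, 23], and certain gaps are known [9]. Constrained Łojasiewicz inequalities for obstacle and thin obstacle energies are given in [4]. Coincidence sets of thin obstacles were studied by Lewy [15] for the Laplacian and by Schild [24] for the biharmonic operator. For the purely logarithmic kernel with an analytic external field, the support of the equilibrium measure consists of finitely many intervals [5].

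We prove discreteness of the whole spectrum for supports on disjoint analytic arcs. No symmetry or regularity of $\Omega$ is required, and the proof does not use a maximum principle for the differential operator. It has two main steps. First, the reaction of a support is represented as the jump of a pseudoanalytic function, which allows the contact intervals to be counted. Second, the solutions with a given number of contact intervals are placed in a finite-dimensional family, uniformly as intervals shrink or merge.

The paper is arranged as follows:

2. The main theorem and an algorithm
3. Reduction to an integral equation
4. Sign changes of singular integrals
5. Solutions with a given number of contact intervals
6. Finiteness of the contact set and definability
7. Discreteness and convergence proofs

## 2. The Main Theorem and an Algorithm

We make the following assumption throughout.

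**(2.1)** $C\cup D$ is the union of finitely many pairwise disjoint sets $\Gamma_j=\gamma_j(I_j)\subset\Omega$, each contained in one of $C,D$ and disjoint from the other. Here $I_j$ is a compact interval, and $\gamma_j$ is real analytic and injective near $I_j$ with $\gamma_j'\ne0$. If $m=2$, then $I_j$ may be a single point.

We put $\varepsilon_j=1$ for $\Gamma_j\subset C$ and $\varepsilon_j=-1$ for $\Gamma_j\subset D$. Let $S$ be the unit sphere of $H$, $P_K$ the projection onto $K$, and $B$ the compact operator with $(Bu,v)=b(u,v)$. The eigenvalues of (1.1) lie in $(0,\|B\|]$.

**Theorem 2.2.** *Consider (1.1) in one of the cases (1.2), let (2.1) hold, and let $\lambda_*>0$.*

*(a) There are only finitely many eigenvalues $\lambda\ge\lambda_*$.*

*(b) For the eigenfunctions $u$ belonging to these eigenvalues, the number of connected components of $\{X\in C\cup D:\ u(X)=0\}$ is bounded.*

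*(c) For each eigenvalue, the set of its eigenfunctions in $S$ is homeomorphic to a finite simplicial complex.*

**Remark 2.3.** Let $f$ be a differentiable functional with $\nabla f(u)=Bu+o(\|u\|)$. For $\lambda>0$ the nonlinear inequality $\lambda(u,v-u)\ge(\nabla f(u),v-u)$ on $K$ is equivalent to $\lambda u=P_K\nabla f(u)$. Dividing by $\|u\|$ and using compactness, one sees that every positive bifurcation point from the trivial solution is an eigenvalue of (1.1). Under (2.1) these bifurcation points are therefore isolated.

For $u\in K\cap S$ we introduce the Rayleigh quotient, the normal cone and the residual,

$$\lambda(u)=b(u,u),\qquad N_K(u)=\{z:\ (z,v-u)\le0\ \ \forall v\in K\},$$

$$\operatorname{res}(u)=\operatorname{dist}\big(Bu-\lambda(u)u,\ N_K(u)\big).$$

Thus $u$ is an eigenfunction if and only if $\operatorname{res}(u)=0$. Part (a) of the theorem will follow from an inequality of Kurdyka–Łojasiewicz type.

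**Theorem 2.4.** *Under the assumptions of Theorem 2.2, for every $\lambda_0>0$ there are $s_0>0$ and a nondecreasing function $\delta:(0,s_0)\to(0,\infty)$ with $\int_0^{s_0}ds/\delta(s)<\infty$ such that*

$$\operatorname{res}(u)\ge\delta(|\lambda(u)-\lambda_0|)\qquad\text{for }u\in K\cap S,\quad 0<|\lambda(u)-\lambda_0|<s_0.\tag{2.5}$$

We apply this to the following method. For $\alpha_k=0$ it is the projected form of the inverse (Picard) iteration used in [11, 18], and for $\alpha_k>0$ it is a gradient-projection method.

**The algorithm**

Let $u_1\in K\cap S$ be arbitrary and let $\alpha_k\ge0$ be a bounded sequence. For $k=1,2,\dots$ set

$$z_k=Bu_k+\alpha_ku_k,\qquad u_{k+1}=P_Kz_k/\|P_Kz_k\|.\tag{2.6}$$

**Theorem 2.7.** *Under the assumptions of Theorem 2.2 the sequence (2.6) is well defined and satisfies $\sum\|u_{k+1}-u_k\|<\infty$. It converges in $H$ to an eigenfunction of (1.1).*

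**Remark 2.8.** Some assumption on the cone is necessary. In $\mathbb R^3$ take $B=\operatorname{diag}(1,1,0)$ and the closed convex cone generated by the vectors $(v_j,1)$, where

$$v_j=(1-8^{-j})(\cos2^{-j},\ \sin2^{-j}),\qquad j\ge4.$$

Since $v_i\cdot v_j\le|v_j|^2$, each $(v_j,1)$ is an eigenvector with eigenvalue $|v_j|^2/(1+|v_j|^2)$. These eigenvalues accumulate at $1/2$.

**Remark 2.9.** Closed or intersecting curves, supports of positive area and variable coefficients are not covered. Theorem 2.7 concerns the quadratic functional $b(u,u)$, and the limit need not belong to the largest eigenvalue.

## 3. Reduction to an Integral Equation

Fix $\Lambda>0$ and let the load $p$, which stands for $1/\lambda$, vary in $[0,\Lambda]$. Let $e_i$ be the eigenfunctions of the unconstrained problem $(e_i,v)=p_i\,b(e_i,v)$, orthonormal with respect to $b$. Choose $d\ge1$ with $p_i>2\Lambda$ for $i>d$, and put

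$$\ell u=\big(\sqrt\Lambda\,b(u,e_i)\big)_{i\le d},\qquad q_p(u,v)=(u,v)-p\,b(u,v)+\ell u\cdot\ell v.$$

Expansion in the $e_i$ gives $q_p(u,u)\ge\frac12\|u\|^2$. Hence for $a\in\mathbb R^d$ the problem

$$F(p,a)=\min_{u\in K}J(u),\qquad J(u)=\|u\|^2-p\,b(u,u)+|\ell u-a|^2,\tag{3.1}$$

has a unique solution $u=u(p,a)$, which is locally Lipschitz in $(p,a)$. It follows that $F\in C^1$ and

$$\partial_pF=-b(u,u),\qquad \nabla_aF=2(a-\ell u).\tag{3.2}$$

A function $u\neq0$ solves (1.1) with $\lambda=1/p$ if and only if $u=u(p,\ell u)$.

The *reaction* $\mu\in H'$ of $u(p,a)$ is defined by $\langle\mu,v\rangle=q_p(u,v)-a\cdot\ell v$. The minimizer is characterized by

$$u\in K,\qquad \langle\mu,v\rangle\ge0\ \ \forall v\in K,\qquad\langle\mu,u\rangle=0.\tag{3.3}$$

Thus $\mu=\sum\mu_j$, where $\varepsilon_j\mu_j$ is a finite nonnegative measure on $\Gamma_j$. We regard $\mu_j$ as a measure on $I_j$, and write $Z_j$ for its support and $|\mu_j|$ for its total mass. If $G_p$ is the Green operator of $q_p$ and $v_i=G_p\ell_i$, then $u=\sum a_iv_i+G_p\mu$.

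**Lemma 3.4.** *The functions $v_i(p,X)$ are analytic on $[0,\Lambda]\times\Omega$. The kernel of $G_p$ satisfies*

$$G_p(\gamma_j(x),\gamma_i(y))=\delta_{ij}A_j(p,x,y)\log|x-y|+R_{ji}(p,x,y),$$

*where $A_j=(x-y)^{2m-2}A_j^0$, the functions $A_j^0$ and $R_{ji}$ are analytic, and $(-1)^mA_j^0(p,x,x)>0$.*

**Proof.** Let $L_p=(-\Delta)^m-p(-\Delta)^{m'}$, with $m'=1$ in case (1.2c) and $m'=0$ otherwise. The functions

$$E_k(X)=\frac{(-1)^k|X|^{2k-2}}{2\pi\,4^{k-1}(k-1)!^2}\Big(\log|X|-\sum_{0<i<k}\frac1i\Big)$$

satisfy $-\Delta E_1=\delta_0$ and $-\Delta E_{k+1}=E_k$. So $E=\sum_{k\ge0}p^kE_{m+k(m-m')}$ is a fundamental solution of $L_p$.

The operator $G_p$ is holomorphic in $p$ near $[0,\Lambda]$, and $\ell_i$ is represented by the analytic function $\tilde e_i=\sqrt\Lambda(-\Delta)^{m'}e_i$. The function $L_pv_i$ is a combination of the $\tilde e_k$ with coefficients holomorphic in $p$. The symmetric kernel $R=G_p(X,Y)-E(X-Y)$ satisfies $L_{p,X}R=-\sum\tilde e_i(X)v_i(p,Y)$.

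Let $\Delta_p$ be the Laplacian in the complex variable $p$. Analytic regularity for the elliptic operators $L_{p,X}+(-\Delta_p)^m$ and $L_{p,X}+L_{p,Y}+(-\Delta_p)^m$ shows that first $v_i$ and then $R$ is jointly analytic. It remains to note that $|\gamma_j(x)-\gamma_j(y)|^2$ is $(x-y)^2$ times a positive analytic function. ∎

From now on we mostly suppress $p$, and we write

$$n=2m-1,\qquad c_j(y)=(n-1)!\,A_j^0(y,y).$$

We fix convex neighborhoods $U_j^0\Subset U_j^1\Subset U_j^2$ of $I_j$ in $\mathbb C$, symmetric about the real axis. They are taken so thin that $A_j$, $R_{ji}$, $v_i\circ\gamma_j$ and $1/c_j$ are holomorphic near their closures. The trace of $u$ on $\Gamma_j$ is

$$\begin{aligned}\varphi_j(x)&=\int A_j(x,y)\log|x-y|\,d\mu_j(y)+r_j(x),\\ r_j(x)&=\sum_ia_iv_i(\gamma_j(x))+\sum_i\int R_{ji}(x,y)\,d\mu_i(y).\end{aligned}\tag{3.5}$$

**Lemma 3.6.** *Finite measures $\mu_j$ on $I_j$ form the reaction of $u(p,a)$ if and only if the integrals (3.5) converge absolutely at every point of $I_j$ and*

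$$\varepsilon_j\mu_j\ge0,\qquad\varepsilon_j\varphi_j\ge0\text{ on }I_j,\qquad\varphi_j=0\text{ on }\operatorname{supp}\mu_j.\tag{3.7}$$

*In this case the holomorphic function*

$$\Phi_j(z)=\int A_j(z,y)\log(z-y)\,d\mu_j(y)+r_j(z),\qquad z\in U_j^2,\quad\operatorname{Im}z>0,\tag{3.8}$$

*is continuous up to the real axis, and $\varphi_j\in C^{m-1}$.*

**Proof.** For $m=2$ the kernels are $C^1$ and $H$ consists of continuous functions, so everything follows from (3.3).

Let $m=1$ and let $\mu$ be the reaction. Up to a continuous function, $\varepsilon_j\varphi_j$ is the logarithmic potential of a nonnegative measure, and so it is lower semicontinuous. It is nonnegative almost everywhere on $I_j$. The mean of $-\log|\cdot-y|$ over an interval with endpoint $x$ is at most $\text{const}-\log|x-y|$. By dominated convergence, $\varepsilon_j\varphi_j\ge0$ everywhere on $I_j$.

Now $\sum\int\varphi_j\,d\mu_j=0$ and semicontinuity give $\varphi_j=0$ on $Z_j$. By the continuity principle [21, Section 3.1] the potential is continuous in the plane. Since $\mu_j$ has no atoms, $\operatorname{Im}\Phi_j$ is continuous up to the axis as well.

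Conversely, (3.7) implies that $\mu$ has finite logarithmic energy. Hence $\mu\in H'$, and $\sum a_iv_i+G_p\mu$ satisfies (3.3). ∎

## 4. Sign Changes of Singular Integrals

In this section we consider one support and omit the index $j$. Differentiating (3.5) $n$ times outside $Z$, we find that $w=(-1)^m\varepsilon\,\varphi^{(n)}$ has the form

$$w(x)=\int\Big[\frac1{x-y}+N(x,y)\log|x-y|\Big]d\nu(y)+h(x).\tag{4.1}$$

Here

$$d\nu=(-1)^m\varepsilon\,c\,d\mu\ge0,\qquad N=\partial_x^nA/c(y).$$

The function $h$ is holomorphic in $U^1$. It differs from $(-1)^m\varepsilon\,r^{(n)}$ by the integral of a bounded holomorphic kernel against $\mu$.

A point of $I\setminus\operatorname{supp}\nu$ at which $w$ passes from negative to positive values will be called a *rising zero*. In the next lemma $\nu$ is any finite nonnegative measure on $I$, and $h$ is any function holomorphic in $U^1$ and real on the real axis.

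**Lemma 4.2.** *(a) If $w$ vanishes on an open interval which meets $I$ but not $\operatorname{supp}\nu$, then $\nu=0$ and $h=0$.*

*(b) Let $p_i\to p$, let $\nu_i\to\nu$ weakly, and let $h_i\to h$ locally uniformly, where $(\nu,h)\ne(0,0)$. Then the number of rising zeros of the corresponding functions $w_i$ is bounded for large $i$.*

The proof combines the similarity principle for pseudoanalytic functions [26] with a device familiar from inverse spectral theory [10], the differentiation of an integral equation with respect to an endpoint.

**Proof.** Choose $\rho>0$ so that $12\rho\sup|N|<1$ and the closed $3\rho$-neighborhood of $I$ lies in $U^1$. Fix $x_0\in I$, and let $\mathbb D_r$ be the disc of radius $r$ about $x_0$. We multiply $\nu$ by a fixed nonnegative cutoff function which equals $1$ on $\mathbb D_{2\rho}$ and has compact support in $\mathbb D_{3\rho}$. The contribution of the rest of $\nu$ is holomorphic in $\mathbb D_{2\rho}$ and is added to $h$.

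*Step 1. A pseudoanalytic extension of $w$.* For $z,\zeta\in\mathbb D_{3\rho}$ let $\sigma=\sigma(z,\zeta,\cdot)$ solve

$$2\sigma(y)+\int_y^z\sigma(s)N(s,y)\,ds+\int_y^\zeta\sigma(s)N(s,y)\,ds=N(z,y).\tag{4.3}$$

The Neumann series gives a unique bounded holomorphic solution, and it is holomorphic in all three variables. Put

$$\beta(z,\zeta)=\sigma(z,\zeta,\zeta),\qquad M_{z,\zeta}\chi=\chi(z)+\int_z^\zeta\sigma(z,\zeta,s)\chi(s)\,ds.$$

The operator on the left of (4.3) is unchanged when $z$ and $\zeta$ are interchanged. Differentiation of (4.3) therefore gives $\partial_\zeta\sigma(z,\zeta,\cdot)=-\beta(z,\zeta)\,\sigma(\zeta,z,\cdot)$. Consequently

$$\partial_\zeta M_{z,\zeta}=\beta(z,\zeta)\,M_{\zeta,z}.\tag{4.4}$$

We apply $M_{z,\zeta}$ to $\chi_y(x)=(x-y)^{-1}+N(x,y)\log(x-y)$, at first for real $y$ and for $z,\zeta$ near a real point to the right of $y$. A primitive of $\sigma\chi_y$ is $\tau(x)\log(x-y)$ plus a holomorphic function, where

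$$\tau(x)=\sigma(y)+\int_y^x\sigma(s)N(s,y)\,ds.$$

Equation (4.3) says that $N(z,y)-\tau(z)=\tau(\zeta)$. So $\log(z-y)$ and $\log(\zeta-y)$ occur in $M_{z,\zeta}\chi_y$ with the same coefficient. For $\zeta=\bar z$ we obtain

$$\kappa(z,y)=\frac1{z-y}+L_1(z,\bar z,y)\log|z-y|+L_2(z,\bar z,y),$$

with $L_1,L_2$ holomorphic in $\mathbb D_{3\rho}^3$ and real for real arguments. Moreover $L_1(x,x,y)=N(x,y)$ and $L_2(x,x,y)=0$.

This expression is single-valued for $z\ne y$. By (4.4) and analytic continuation, $\partial_{\bar z}\kappa=\beta(z,\bar z)\,\overline\kappa$ there. Hence

$$f(z)=\int\kappa(z,y)\,d\nu(y)+M_{z,\bar z}h$$

satisfies, in the sense of distributions in $\mathbb D_\rho$,

$$\partial_{\bar z}f=\beta\bar f+\pi\nu.\tag{4.5}$$

We also have $f(\bar z)=\overline{f(z)}$ and $|f(z)|\le\text{const}/|\operatorname{Im}z|$, and $f=w$ at the real points outside $\operatorname{supp}\nu$.

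*Step 2. The similarity principle.* Let $\omega$ be the convolution of $1/(\pi z)$ with the function $\beta\bar f/f$, the latter being set equal to zero where $f=0$ and outside $\mathbb D_\rho$. Then $\omega$ is continuous, bounded in terms of $\beta$, and locally in $W^{1,q}$ for all $q<\infty$. It satisfies $\omega(\bar z)=\overline{\omega(z)}$.

Since $f\in L^q$ for $q<2$, the product rule applies to $g=e^{-\omega}f$ and gives $\partial_{\bar z}g=\pi e^{-\omega}\nu$. Thus

$$g(z)=\int\frac{e^{-\omega(y)}\,d\nu(y)}{z-y}+\tilde h(z),\tag{4.6}$$

where $\tilde h$ is holomorphic in $\mathbb D_\rho$ and real on the real axis. At the real points outside $\operatorname{supp}\nu$, the functions $g$ and $w$ have the same sign.

Under the hypothesis of (a), take $x_0$ in the given interval. Then $g$ vanishes on the connected set $\mathbb D_\rho\setminus\operatorname{supp}\nu$. By (4.5), $\nu=0$ and $w=0$ on the whole diameter of $\mathbb D_\rho$. Moving $x_0$ along $I$ proves (a).

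*Step 3. Counting.* By (a) and (4.5), the function $f$ belonging to the limit in (b) is nonzero at some $z_0\in\mathbb D_{\rho/4}$ with $\operatorname{Im}z_0>0$. For large $i$ the function $g$ belonging to $w_i$ therefore satisfies

$$|g(z_0)|\ge c_0>0,\qquad|g(z)|\le c_1/|\operatorname{Im}z|,\tag{4.7}$$

with constants independent of $i$. It suffices to bound the number $k$ of points in any finite set of rising zeros in $\mathbb D_{\rho/4}$.

At a rising zero $g$ vanishes to odd order with positive leading coefficient. For small $\epsilon>0$ the equation $g=\mathrm i\epsilon$ thus has a solution in the upper half-plane near each of the $k$ points. By (4.6), $\operatorname{Im}g\le\operatorname{Im}\tilde h$ in the upper half-plane. Choosing first $\epsilon$ and then $\eta>0$ small, we find that

$$g_1(z)=g(z+\mathrm i\eta)-\mathrm i\epsilon$$

has the following properties: it has at least $k$ zeros in the upper half of $\mathbb D_{\rho/3}$, it satisfies $|g_1(z_0)|\ge c_0/2$, and $\operatorname{Im}g_1<0$ on $[x_0-\rho/2,\,x_0+\rho/2]$.

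On this segment let $\vartheta=\arg g_1\in(-\pi,0)$, and put

$$g_2(z)=g_1(z)\exp\Big(-\frac1\pi\int_{x_0-\rho/2}^{x_0+\rho/2}\frac{\vartheta(s)}{s-z}\,ds\Big).$$

This function is real on the open segment, so it extends by reflection to $\mathbb D_{\rho/2}$. The exponential factor and its reciprocal are bounded by $\text{const}\,|\operatorname{Im}z|^{-2}$. Hence

$$|g_2(z)|\le\text{const}\,|\operatorname{Im}z|^{-3},\qquad |g_2(z_0)|\ge\text{const}>0,$$

with constants independent of $i,\epsilon,\eta$. Since $\log|\operatorname{Im}z|$ is integrable over circles, the Poisson–Jensen formula at $z_0$ bounds $k$. Finitely many discs $\mathbb D_{\rho/4}$ cover $I$, and (b) follows. ∎

The connection with the contact set is as follows.

**Lemma 4.8.** *Let $\mu$ be the reaction of $u(p,a)$. Every bounded component $(t,t')$ of $\mathbb R\setminus Z$ whose endpoints are interior to $I$ contains a rising zero of $w$.*

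**Proof.** On $(t,t')$ the function $\varepsilon\varphi$ is analytic and nonnegative, and it vanishes at both ends. By Lemma 4.2(a) it is not identically zero. So $\varepsilon\varphi'$ takes a positive value and later a negative one. This is the assertion for $m=1$.

For $m=2$, $\varphi'$ also vanishes at both ends, because these are interior minima of the $C^1$ function $\varepsilon\varphi$. Then $\varepsilon\varphi''$ has the signs $+,-,+$ at three successive points. Hence $w=\varepsilon\varphi'''$ takes a negative value and later a positive one. ∎

## 5. Solutions with a Given Number of Contact Intervals

For a bounded convex domain $U$, symmetric about the real axis, let $\mathcal A(U)$ be the real Banach space of functions holomorphic in $U$, continuous on $\overline U$ and real on the real axis.

An *analytic family* in a Banach space $\mathcal X$ is a map $\Psi:\Theta\to\mathcal X$ which is real analytic near $\Theta$, where $\Theta$ is a finite union of compact cubes in some Euclidean space. A subset of $\mathcal X$ is *of finite type* if it is contained in

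$$\{\Psi(\theta)y:\ \theta\in\Theta,\ y\in\mathbb R^r\}$$

for some $r$ and some analytic family $\Psi$ of linear maps $\mathbb R^r\to\mathcal X$. This property is preserved by finite unions, by sums, and by application of an analytic family of bounded operators. We need three lemmas about these notions.

**Lemma 5.1.** *Let $T(\theta):\mathcal X\to\mathcal Y$ be an analytic family of Fredholm operators. If $\mathcal S\subset\mathcal Y$ is of finite type, then so is $\bigcup_\theta T(\theta)^{-1}\mathcal S$. Every bounded subset of $\bigcup_\theta\ker T(\theta)$ is contained in an analytic family.*

**Proof.** Let $\Pi$ be a projection onto $\ker T(\theta_0)$. The operator $x\mapsto(T(\theta)x,\Pi x)$ has a left inverse at $\theta_0$, and hence an analytic left inverse $V(\theta)$ near $\theta_0$. Thus $x=V(\theta)(T(\theta)x,\Pi x)$, where $\Pi x$ lies in a fixed finite-dimensional space. Both assertions follow by compactness of $\Theta$. ∎

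The next lemma is a known type of Bernstein inequality (cf. [22]).

**Lemma 5.2.** *Let $\mathcal S\subset\mathcal A(U)$ be of finite type, and let $I'\subset U$ be a compact real interval of positive length. Then $\sup_U|w|\le\mathrm{const}\,\sup_{I'}|w|$ for all $w\in\mathcal S$.*

**Proof.** By homogeneity we may bound $y$ and include it in $\theta$. We then have functions $w(\theta,z)$ which are holomorphic and uniformly bounded for $\theta$ in a complex neighborhood of a given $\theta_0$.

The germs $w(\cdot,x)$, $x\in I'$, generate an ideal $\mathfrak a$ in the local ring at $\theta_0$. Finitely many of them, say $w(\cdot,x_i)$, already generate it. Let $\mathfrak m$ be the maximal ideal. The class of $w(\cdot,z)$ modulo $\mathfrak a+\mathfrak m^r$ is holomorphic in $z$ and vanishes on $I'$, hence on $U$. By Krull's intersection theorem, $w(\cdot,z)\in\mathfrak a$ for all $z\in U$.

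Cartan's theorem on division with bounds [12, Chapter II D] now gives $w(\theta,z)=\sum C_i(\theta,z)\,w(\theta,x_i)$ on a fixed smaller neighborhood of $\theta_0$, with uniformly bounded $C_i$. Compactness of $\Theta$ finishes the proof. ∎

**Lemma 5.3.** *Fix an integer $r\geq1$ and a compact real interval $I'\subset U$. Consider the functionals*

$$\chi\mapsto\int_t^{t'}\chi\,Q_0\,\vartheta\,dx,\qquad(t,t')\subset I',\qquad\int_t^{t'}|Q_0\vartheta|\,dx\le1.$$

*Here $\vartheta'$ is a real multiple of $Q_1/\sqrt{Q_2}$, the $Q_i$ are nonzero real polynomials of degree at most $r$, and $Q_2>0$ on $(t,t')$. All these functionals are contained in one analytic family in $\mathcal A(U)'$.*

**Proof.** We may normalize the coefficient vectors of the $Q_i$. Then $\theta=(t,t',Q_0,Q_1,Q_2)$ lies in a compact set. Put

$$W=Q_0^3\big((x-t)(t'-x)\big)^{r+2},\qquad \eta=\frac{\sqrt{Q_2}}{Q_1}\Big(W\sqrt{Q_2}\,Q_1^2\,v\Big)',\qquad D_\theta v=\frac{\eta'}{Q_0}.$$

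Then $D_\theta$ is a second-order differential operator whose coefficients are polynomials in $x$ and $\theta$. Its leading coefficient $WQ_1Q_2/Q_0$ is not the zero polynomial.

Our functional vanishes on $D_\theta v$. Indeed, $\eta\vartheta$ tends to zero at $t$ and $t'$, so $\int\eta'\vartheta=-\int\eta\vartheta'$. The last integral is a multiple of $\int(W\sqrt{Q_2}\,Q_1^2v)'=0$.

Given $\theta_0$, choose a convex symmetric domain $V$ with $I'\subset V\subset U$ whose boundary avoids the zeros of the leading coefficient. For $\theta$ near $\theta_0$, $D_\theta$ is a Fredholm operator from $\{v:\ v,v',v''\in\mathcal A(V)\}$ to $\mathcal A(V)$. This is because $v\mapsto v''$ and multiplication by the leading coefficient are Fredholm, while the other terms are compact.

Our functionals have norm at most $1$ on $\mathcal A(V)$ and lie in the kernel of the adjoint of $D_\theta$. We apply Lemma 5.1, restrict to $\mathcal A(U)$, and take a finite cover of the parameter set. ∎

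We now describe the solutions of (3.1) for which each $Z_j$ has a prescribed finite number of components. Consider one support with $Z\ne\emptyset$, omit its index, and write

$$Z=\bigcup_{i=1}^k[t_{2i-1},t_{2i}],\qquad t_1\le t_2<t_3\le t_4<\dots\le t_{2k}.$$

Fix a real number $t_0$ to the left of $\overline{U^2}$. By (3.8), $\operatorname{Re}\Phi=\varphi$ on the real axis, and

$$\psi(x):=\operatorname{Im}\Phi(x)=\pi\int_{[x,\infty)}A(x,y)\,d\mu(y).$$

Thus $\psi=0$ to the right of $t_{2k}$. On the gap $(t_{2l},t_{2l+1})\cap U^2$, $0\le l<k$, it agrees with the holomorphic function

$$g_l(z)=\pi\int_{[t_{2l+1},\infty)}A(z,y)\,d\mu(y).\tag{5.4}$$

Let $P(z)=\prod_{i=1}^{2k}(z-t_i)$, and take the branch $\sqrt P\sim z^k$ in $\mathbb C\setminus Z$. As in the classical solution of mixed boundary problems [19], we put

$$S_l(z)=\frac1\pi\int_{t_{2l}}^{t_{2l+1}}\frac{\sqrt{P(y)}}{y-z}\,dy,\qquad g_*=\sqrt P\,\Phi-\sum_{l<k}g_lS_l.\tag{5.5}$$

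The function $g_*$ is continuous up to the real axis. It is real on the gaps by the Plemelj formula. It is real on $Z$ because $\Phi$ and $\sqrt P$ are both imaginary there. So $g_*$ extends holomorphically to $U^2$. With $S_*=1$ and a sign depending only on $i$, we have

$$\psi=\pm|P|^{-1/2}\sum_{l\in\{0,\dots,k-1,*\}}g_lS_l\qquad\text{on }(t_{2i-1},t_{2i}).\tag{5.6}$$

Let $\mathbf g$ be the vector of all functions $g_l,g_*$ for all supports, regarded as an element of a product of spaces $\mathcal A(U_j^1)$.

**Lemma 5.7.** *Consider all $(p,a)\in[0,\Lambda]\times\mathbb R^d$ for which the $Z_j$ have prescribed finite numbers of components. The corresponding vectors $\mathbf g$ form a set of finite type. So do the measures $\mu_j$, regarded as elements of $\mathcal A(U_j^1)'$.*

**Proof.** Call a quantity *controlled* if, for each of the solutions considered, it equals $T(\theta)\mathbf g+y$ for some $\theta$ and $y$. Here $T$ is a fixed analytic family of bounded operators, and $y$ lies in a fixed set of finite type. Among the parameters $\theta$ we include $p$ and the endpoints $t_i$, each of which is allowed to range over its whole interval $I_j$. We show that $\mathbf g$ itself is controlled by a family of compact operators.

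*Step 1. Integrals of $\psi$.* For $l<k$ the function

$$(z-t_0)\big(PS_l'-\tfrac12P'S_l\big)$$

has no jump across the real axis, is bounded near the points $t_i$, and is $O(|z|^{2k})$ at infinity. It is therefore a real polynomial of degree at most $2k$. This is also true for $l=*$. Consequently $\vartheta=|P|^{-1/2}S_l$ has, on each interval of $Z$, a derivative of the form required in Lemma 5.3, with $Q_2=(x-t_0)^2|P|^3$. The functions $S_l$ are bounded on $Z$ uniformly in $t$, since $P$ vanishes at the end of the gap nearest to a given point of $Z$.

Divide each component of $\mathbf g$ as $g_l=P\hat g_l+g_l^0$, where $g_l^0$ is a polynomial of degree less than $2k$. By the Cauchy formula for $\hat g_l$, the maps $g_l\mapsto\hat g_l$ form an analytic family of operators $\mathcal A(U^1)\to\mathcal A(U^0)$. Insert this into (5.6).

The functions $\hat g_l$ are then multiplied by the uniformly bounded densities $P|P|^{-1/2}S_l$. By Lemma 5.3, integration against these densities is contained in an analytic family. The remainders $g_l^0$ contribute linear combinations of the integrable densities $x^i|P|^{-1/2}S_l$. After normalization Lemma 5.3 applies to these too, so their contribution is of finite type.

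The integrals $\int_{t_{2l}}^{t_{2l+1}}\eta g_l\,dx$ over the inner gaps depend analytically on $t$. It follows that the functionals

$$\eta\mapsto\int_{t_{2l+1}}^{t_{2k}}\eta\,\psi\,dx,\qquad\eta\in\mathcal A(U^0),\quad0\le l<k,$$

are controlled.

*Step 2. Integrals of $\mu$.* Let $\tau\in I$. Every $\chi\in\mathcal A(U^1)$ can be written on $U^0$ as

$$\chi(y)=\sum_{i<n}\alpha_i\,\partial_x^iA(\tau,y)+\int_\tau^y\eta(x)A(x,y)\,dx.\tag{5.8}$$

Indeed, $\partial_x^iA(\tau,\cdot)$ vanishes at $\tau$ to the exact order $n-1-i$. So the $\alpha_i$ are determined by the Taylor polynomial of $\chi$ of degree $n-1$. After $n$ differentiations, (5.8) becomes a Volterra equation of the second kind for $\eta$, with leading coefficient $c(y)\ne0$. Its Neumann series converges on the convex domain $U^0$. Thus $\chi\mapsto(\alpha,\eta)\in\mathbb R^n\times\mathcal A(U^0)$ is a bounded operator depending analytically on $(p,\tau)$.

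Integrate (5.8) against $\mu$. Since $\partial_x^iA$ vanishes on the diagonal for $i<n-1$, we get

$$\pi\int_{[\tau,\infty)}\chi\,d\mu=\sum_{i<n}\alpha_i\,\psi^{(i)}(\tau-0)+\int_\tau^{t_{2k}}\eta\,\psi\,dx.\tag{5.9}$$

For $\tau=t_{2l+1}$ the derivatives on the right are $g_l^{(i)}(\tau)$. By Step 1, the restrictions of $\mu$ to the half-lines $[t_{2l+1},\infty)$ are controlled in $\mathcal A(U^1)'$. The case $l=0$ is $\mu$ itself.

*Step 3. Return to $\mathbf g$.* Let $\Sigma$ be the closed upper half of $\partial U^2$. For $z\in\Sigma$, the kernels in (3.8) and (5.4), including those in $r$, are holomorphic in $y$ near the closures of the domains $U_j^1$. By Step 2, applied to all supports, $\Phi$ and the $g_l$ are controlled in the space $C(\Sigma)$. The term containing $a$ is of finite type.

The functions $\sqrt P$ and $S_l$ lie in analytic families in $C(\Sigma)$. This is clear for $\sqrt P$, and for $1\le l<k$ it follows from Lemma 5.3. For $S_0$, split the integral at a fixed real point of $U^0$ to the left of $I$. Lemma 5.3 applies to the right-hand part. The left-hand part is analytic in $t$, as one sees by moving its path into the lower half-plane.

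So $g_*$ is controlled in $C(\Sigma)$ as well. Reflection and the Cauchy integral over $\partial U^2$ recover each component of $\mathbf g$ from its values on $\Sigma$, and this operator $C(\Sigma)\to\mathcal A(U^1)$ is compact. We arrive at

$$\mathbf g-T(\theta)\mathbf g\in\mathcal S,$$

where $T$ is an analytic family of compact operators and $\mathcal S$ is of finite type. Lemma 5.1 gives the assertion for $\mathbf g$, and Step 2 then gives it for the $\mu_j$. ∎

## 6. Finiteness of the Contact Set and Definability

Lemma 4.2(b) requires a nonzero limit. A solution may, however, vanish along one support without pressing on it, while it is active on the others. Lemma 5.7 allows us to handle this by induction on the number of supports.

**Theorem 6.1.** *The number of components of the sets $Z_j$ is bounded uniformly for $(p,a)\in[0,\Lambda]\times\mathbb R^d$.*

**Proof.** There is nothing to prove if there are no supports. Fix $j$. Let $u^0$ be the solution of (3.1) with the support $\Gamma_j$ removed, and let $\mu^0$ be its reaction. Put

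$$w^0=(-1)^m\varepsilon_j\,(u^0\circ\gamma_j)^{(n)}.$$

By the induction hypothesis and Lemma 5.7, the measures $\mu_i^0$ form sets of finite type. By (3.5), so do the functions $w^0$ in $\mathcal A(U_j^1)$.

Put $\mu'=\sum_{i\ne j}(\mu_i-\mu_i^0)$. The sign and complementarity conditions give $\langle\mu',u-u^0\rangle\le0$, while $u-u^0=G_p\mu'+G_p\mu_j$. Let $\chi\in C_0^\infty(\Omega)$ equal $1$ near the other supports and $0$ near $\Gamma_j$. Then

$$\text{const}\,\|\mu'\|_{H'}^2\le\langle\mu',G_p\mu'\rangle\le-\langle\mu',\chi G_p\mu_j\rangle\le\text{const}\,\|\mu'\|_{H'}\,|\mu_j|.$$

Thus $\|\mu'\|_{H'}\le\text{const}\,|\mu_j|$. For $z\in U_j^2$, the real and imaginary parts of $R_{ji}(z,\cdot)$ are traces of functions bounded in $H$. The function $h$ in (4.1) for the support $\Gamma_j$ therefore satisfies

$$\sup_{U_j^1}|h-w^0|\le\text{const}\,|\mu_j|.\tag{6.2}$$

Suppose that along a sequence of parameters the number of components of $Z_j$ tends to infinity or is infinite. Divide $\nu$, $h$ and $w^0$ by $|\mu_j|+\sup_{U_j^1}|w^0|$. Along a subsequence, $p$, $\nu$ and $h$ then converge as in Lemma 4.2(b).

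If the limit of $\nu$ is zero, then the normalized $\sup|w^0|$ tends to $1$. By (6.2) and Lemma 5.2, the limit of $h$ is then not zero. So Lemma 4.2(b) applies in either case and bounds the number of rising zeros. This contradicts Lemma 4.8. ∎

By *definable* we mean definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and the exponential function. This structure is o-minimal [8]. We use the following standard consequences [7]:

- Derivatives of definable functions are definable.
- A definable function of $s>0$ is $C^1$ and monotone for small $s$.
- A definable family of nonempty sets has a definable selection.
- The sets of a definable family have a bounded number of components.
- Compact definable sets can be triangulated.

A function is *constructible* if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. Such functions are definable. We use the following theorem of Cluckers and Miller [2]: if $f(\xi,y)$ is constructible, then the set of $\xi$ for which $f(\xi,\cdot)$ is integrable is the zero set of a constructible function, and on this set $\int f(\xi,y)\,dy$ agrees with a constructible function.

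**Theorem 6.3.** *The functions $F(p,a)$ and $\varphi_j(p,a,x)$ are definable for $p\in[0,\Lambda]$, $a\in\mathbb R^d$, $x\in I_j$.*

**Proof.** By Theorem 6.1 only finitely many numbers of components occur, and we consider one choice of them at a time. By Lemma 5.7 we have $\mathbf g=\Psi(\theta)y$. The values and derivatives of $\Psi(\theta)y$ on the intervals $I_j$ are globally subanalytic functions of $(\theta,y,x)$.

Now regard $p,t,\theta,y$ as independent parameters, with $t$ ordered as in Section 5. Define $\psi$ by (5.6) on the intervals, and as $g_l$ on the inner gaps. Then $\psi$ is integrable. It is constructible together with its $x$-derivatives away from the $t_i$, since the derivatives of $S_l$ inside the intervals of $Z$ are integrals of semialgebraic functions.

For a true solution, formula (5.9) with $\chi=1$ expresses $\mu([\tau,\infty))$ as a function of $\tau$ which is analytic away from the $t_i$. Hence $\mu$ consists of a density and possibly of atoms at the $t_i$. Differentiation of (5.9) gives the density as a combination of $\psi(\tau),\dots,\psi^{(n)}(\tau)$ with analytic coefficients, plus the integral over $(\tau,t_{2k})$ of $\psi$ against an analytic kernel. This expression is constructible for all values of the parameters. If $m=2$, we add the masses of the atoms as further parameters.

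We have obtained a family of candidates $\mu^\xi$, with a finite-dimensional parameter $\xi$ and constructible densities, which contains every true reaction. By the theorem of Cluckers and Miller, the following conditions on $(p,a,\xi)$ are definable:

- the densities are integrable;
- the integrals (3.5) converge absolutely on $I_j$;
- the sign conditions in (3.7) hold;
- $\varphi_j$ vanishes on $\bigcup_i[t_{2i-1},t_{2i}]$.

By Lemma 3.6 these conditions imply that $\mu^\xi$ is the reaction of $u(p,a)$. For each $(p,a)$ they hold for some $\xi$ in one of the finitely many families. Thus $\varphi_j$ is definable. So is

$$\ell_iu=\sum_ka_k\,\ell_iv_k+\int v_i\,d\mu.$$

Finally, $\langle\mu,u\rangle=0$ gives $F=|a|^2-a\cdot\ell u$. ∎

## 7. Discreteness and Convergence Proofs

The first proof adapts Kurdyka's argument [14] to the function $F$.

**Proof of Theorem 2.4.** Take $\Lambda=2/\lambda_0$. Let $u\in K\cap S$ with $|\lambda(u)-\lambda_0|<\lambda_0/4$, and put

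$$p=1/\lambda(u),\qquad a=\ell u,\qquad\hat u=u(p,a).$$

For the functional in (3.1) we have $J(u)=0$ and $\nabla J(u)=-2p\,(Bu-\lambda(u)u)$. Hence

$$0\ge F(p,a)=J(\hat u)\ge-2\Lambda\operatorname{res}(u)\,\|\hat u-u\|+\tfrac12\|\hat u-u\|^2.$$

So $\|\hat u-u\|\le4\Lambda\operatorname{res}(u)$, and by (3.2)

$$|\nabla_aF(p,a)|+|F(p,a)|^{1/2}\le\text{const}\cdot\operatorname{res}(u).\tag{7.1}$$

If $\operatorname{res}(u)$ is below a fixed positive number, then also $\partial_pF(p,a)\le-\lambda_0/2$.

For $0<s<\lambda_0/4$ consider the compact set

$$Y_s=\{(p,a):\ |1/p-\lambda_0|=s,\ \ |a|\le\|\ell\|,\ \ \partial_pF(p,a)\le-\lambda_0/2\}.$$

Let $\delta_1(s)$ be the smaller of $1$ and the minimum of $|\nabla_aF|+|F|^{1/2}$ on $Y_s$, with $\delta_1(s)=1$ if $Y_s$ is empty. By Theorem 6.3, $\delta_1$ is definable. By (7.1), inequality (2.5) holds with a positive multiple of $\delta_1$ in place of $\delta$.

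We claim that $\delta_1$ is positive and $1/\delta_1$ is integrable near $0$. This is clear if $\delta_1(s)\ge s^{2/3}$ for all small $s$. Otherwise $\delta_1(s)<s^{2/3}$ for all small $s$, and we choose minimizers $(p(s),a(s))$ definably. Along this curve $F=O(s^{4/3})$. The derivative

$$\frac{dF}{ds}=\partial_pF\;p'(s)+\nabla_aF\cdot a'(s)$$

has a limit in $[-\infty,\infty]$ as $s\to0$, and this limit must therefore be $0$. Since $|p'(s)|\to\lambda_0^{-2}$ and $|\partial_pF|\ge\lambda_0/2$, we obtain

$$\delta_1(s)\,|a'(s)|\ge\text{const}>0$$

for small $s$. The components of $a(s)$ are bounded and monotone near $0$, so $|a'|$ is integrable. This proves the claim.

Finally, $\delta_1$ is monotone near $0$. If it is decreasing, we replace it by a positive constant. ∎

**Proof of Theorem 2.2.** By (2.5), no $\lambda_0>0$ is an accumulation point of eigenvalues. This gives (a).

Choose $\Lambda>1/\lambda_*$. Every eigenfunction with $\lambda\ge\lambda_*$ equals $u(1/\lambda,\ell u)$. The zero sets of the functions $\varphi_j(p,a,\cdot)$ form a definable family, which gives (b).

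For (c), let $\lambda$ be an eigenvalue and $\Lambda>1/\lambda$. By (3.2), $\ell$ maps its eigenfunctions in $S$ bijectively onto the compact definable set

$$\{a:\ \nabla_aF(1/\lambda,a)=0,\ \ \partial_pF(1/\lambda,a)=-\lambda\}.$$

The inverse map $a\mapsto u(1/\lambda,a)$ is continuous, and (c) follows by triangulation. ∎

The last proof follows the usual scheme for descent methods (cf. [1]).

**Proof of Theorem 2.7.** Put $\lambda_k=\lambda(u_k)$, $\rho_k=\|P_Kz_k\|$ and $d_k=\|u_{k+1}-u_k\|$. We have $\rho_k\ge(z_k,u_k)\ge\lambda_k>0$, so $u_{k+1}$ is defined. Further,

$$n_k=z_k-\rho_ku_{k+1}\in N_K(u_{k+1}),\qquad(n_k,u_{k+1})=0.$$

It follows that $(z_k,u_{k+1}-u_k)\ge\rho_kd_k^2/2$. Since $(u_k,u_{k+1}-u_k)\le0$, we get

$$\lambda_{k+1}-\lambda_k\ge2(Bu_k,u_{k+1}-u_k)\ge\lambda_kd_k^2.\tag{7.2}$$

The vector $Bu_{k+1}-\lambda_{k+1}u_{k+1}-n_k$ is the component of $(B+\alpha_k)(u_{k+1}-u_k)$ orthogonal to $u_{k+1}$. Hence

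$$\operatorname{res}(u_{k+1})\le\text{const}\cdot d_k.\tag{7.3}$$

By (7.2), $\lambda_k$ increases to a limit $\lambda_0>0$. Let $s_k=\lambda_0-\lambda_k$. If some $s_k$ vanishes, the sequence is constant from there on. Otherwise (2.5), (7.2) and (7.3) give, for large $k$, $d_{k-1}>0$ and

$$\int_{s_{k+1}}^{s_k}\frac{ds}{\delta(s)}\ge\frac{s_k-s_{k+1}}{\delta(s_k)}\ge\text{const}\,\frac{d_k^2}{d_{k-1}}\ge\text{const}\,(2d_k-d_{k-1}).$$

Summation yields $\sum d_k<\infty$. So $u_k$ converges to some $u\in K\cap S$, and $n_k\to Bu-\lambda_0u$. This limit belongs to $N_K(u)$, which is (1.1). ∎
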